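\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}

\title[Adaptive binary sampling of compressible signals]{Order-optimal adaptive binary sampling of compressible signals for every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constant factors, the average number of adaptive binary samples needed for stable recovery of a vector in $\R^n$. The set $S$ of positions of its $s$ largest components has an arbitrary known distribution, and the values of the components are the worst possible, zeros included. The answer is
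\[
s+\E\max_{\emptyset\ne T\subset S}\frac{\log(1/\pi_T)}{\log(|T|+1)},
\]
where $\pi_T$ is the probability that $S$ contains $T$. Our algorithm is randomized and uses exact samples. For every vector, with probability at least $2/3$, its $\ell_2$ error is within a constant factor of the best $s$-term error. The lower bound holds already for exactly sparse vectors. Without prior information the answer is of order $s\log n/\log(s+1)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\R^n$ be an unknown vector, and let $\beta_s(x)$ be its Euclidean distance from the vectors with at most $s$ nonzero components. We may take samples $\langle a,x\rangle$ with binary sampling vectors $a\in\{0,1\}^n$, choosing each vector after seeing the earlier samples. From as few samples as possible we want an approximation $\hat x$ which is \emph{stable}, in the sense that
\begin{equation}\label{stab}
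\|x-\hat x\|_2\le C_0\,\beta_s(x)
\end{equation}
for a constant $C_0$. Often some positions of the large components are more likely than others, and this should reduce the average number of samples.

The standard methods fix all sampling vectors in advance. They use $O(s\log(en/s))$ samples, followed by $\ell_1$ minimization \cite{CRT06,Don06} or by combinatorial decoding \cite{GLPS12}. No nonadaptive stable method has a smaller order \cite{DIPW10}. For the Euclidean guarantee \eqref{stab} the vectors must be random, since a deterministic scheme needs order $n$ samples \cite{CDD09}. Prior information reduces the number of nonadaptive samples to an entropy or a logarithmic covering number \cite{BCDH10,JKDP21}.

Adaptive stable recovery was studied by Indyk, Price and Woodruff \cite{IPW11}, who obtained $O(s\log\log(n/s))$ samples; see also \cite{NSWZ18}. Their sampling vectors have entries of high precision. With binary vectors, $\log n$ samples are needed even for $s=1$.

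For exactly sparse vectors, binary sampling is the coin weighing problem. There $O(s\log n/\log s)$ samples suffice \cite{CK08,Bsh09,BM15}, because the sum of many components can carry about $\log s$ bits; see also \cite{HM22}. These bits are read from the fine digits of the samples, which the small components of a compressible signal destroy.

Aldroubi, Wang and Zarringhalam \cite{AWZ08} asked how to minimize the average number of adaptive binary samples when the support has a given distribution $P$. Their Huffman scheme is optimal for $s=1$, and for general $s$ they give the bound $s\log n+2s$. They left compressible signals as an open problem. Later work on group testing gave bounds in terms of the entropy of $P$ \cite{LCHKJ14,NSS24}, using only whether each sample vanishes.

We solve both problems, up to constant factors, for randomized algorithms. Let $P$ be any distribution for the set $S$ of the $s$ largest positions, let $\pi_T=\Pr(T\subset S)$, and put
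\begin{equation}\label{K}
K(P)=\E\max_{\emptyset\ne T\subset S}\frac{\log(1/\pi_T)}{\log(|T|+1)}.
\end{equation}
Consider algorithms that satisfy \eqref{stab} with probability at least $2/3$ for every $x$. Charge each set $S$ the cost of the worst signal whose largest components lie there, and let $L(P)$ be the least possible average charge. We prove that
\begin{equation}\label{mainineq}
\tfrac1{20}\big(s+K(P)\big)\le L(P)\le C\big(s+K(P)\big)
\end{equation}
for all $n$, $s$ and $P$, with absolute constants $C$ and $C_0$.

For $s=1$ the number $K(P)$ is the entropy. In general it can be smaller by a factor $\log(s+1)$. The lower bound uses only sparse signals, so for every prior stability costs at most a constant factor. For the uniform distribution the answer is of order $s\log n/\log(s+1)$. For instance, when $s=\sqrt n$ we need $O(s)$ binary samples, while nonadaptive methods need order $s\log n$ samples and the bound of \cite{IPW11} is $O(s\log\log n)$, both with unrestricted vectors.

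The samples are exact real numbers throughout, and the constants are large. For a general $P$ we count samples only, and the reconstruction includes an exhaustive search. For the uniform distribution we also give a version that runs in polynomial time.

Section \ref{NP} fixes the notation. Sections \ref{th1}--\ref{th3} separate the large components from the small ones at an average cost of $O(1)$ samples each. Section \ref{th4} uses $P$ to find their positions. The two bounds in \eqref{mainineq} are proved in Sections \ref{th5} and \ref{th6}, and Section \ref{ES} contains examples.

\section{Notation and preliminaries}\label{NP}

\subsection{Compressible signals}
\begin{enumerate}
\item Let $\Omega=\{1,\dots,n\}$ and $1\le s\le n$. For $T\subset\Omega$, $\chi_T$ is its characteristic vector, and $x_T$ agrees with $x$ on $T$ and vanishes elsewhere.
\item A \emph{head} of $x$ is a set $S$ with $|S|=s$ and $|x_i|\ge|x_j|$ for all $i\in S$, $j\notin S$. For every head, $\beta_s(x)=\|x_{S^c}\|_2$.
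\item $P=(P_S)$ is a probability distribution on the $s$-element subsets of $\Omega$, and $\pi_T=\sum_{S\supset T}P_S$. Note that $\sum_T\pi_T=2^s$.
\item We put $\kappa(\emptyset)=0$ and
\[
\kappa(S)=\max_{\emptyset\ne T\subset S}\frac{\log(1/\pi_T)}{\log(|T|+1)}\in[0,\infty]
\]
for other sets $S$. Thus $\kappa$ is monotone under inclusion, and $K(P)=\sum_SP_S\kappa(S)$. Sets with $P_S=0$ are omitted from such averages.
\end{enumerate}

\subsection{Sampling algorithms}
\begin{enumerate}
\item An \emph{algorithm} is a measurable rule that takes binary samples adaptively, may toss coins, and outputs a vector $\hat x$.
\item Fix $C_0\ge660$. An algorithm is \emph{stable} if, for every $x\in\R^n$, \eqref{stab} holds with probability at least $2/3$ over the coins.
\item For an algorithm, $\ell_S$ is the supremum of the expected number of samples over all $x$ that have $S$ as a head. We let $L(P)$ be the infimum of $\sum_SP_S\ell_S$ over stable algorithms.
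\end{enumerate}

\subsection{Other notation and standard inequalities}
Logarithms are to base $2$, $\|\cdot\|$ is the Euclidean norm, and \emph{signs} are independent uniform elements of $\{-1,1\}$. A sample with coefficients in $\{-1,0,1\}$ costs two binary samples. The number $m_0$ is a sufficiently large absolute integer constant.
\begin{enumerate}
\item[(F1)] If $\xi$ is a vector of signs, $\langle\xi,v\rangle^2$ has mean $\|v\|^2$ and variance at most $2\|v\|^4$. So the average of $m$ independent copies lies in $[\frac12\|v\|^2,2\|v\|^2]$ with probability at least $1-8/m$.
\item[(F2)] If $|a_1|,\dots,|a_d|\ge a>0$, then $\sum\xi_ja_j$ lies in a given interval of length less than $2a$ with probability at most $\binom d{\lfloor d/2\rfloor}2^{-d}\le(d+1)^{-1/2}$ \cite{Erd45}.
\item[(F3)] Let the components of $g$ be independent sums of $N^2$ signs, and let $v\ne0$. Then $G=\langle g,v\rangle/(N\|v\|)$ has mean $0$ and variance $1$. By the Berry--Esseen theorem \cite{Fel71}, $\Pr(|G|\le y)=O(y+1/N)$.
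\end{enumerate}

\section{Theory}\label{Th}

\subsection{Weighted samples from binary samples}\label{th1}
A \emph{batch} is a family of integer vectors with pairwise disjoint supports. In a large batch, polynomially large weights cost only a constant factor. The identity below is the one behind codes with many disjoint recovery sets, as in \cite{FVY15}.

\begin{lemma}\label{batch}
Fix $c\ge1$ and let $m\ge2$. If a batch $a_1,\dots,a_t$ has entries of modulus at most $m^c$, then all $\langle a_j,x\rangle$ can be computed exactly from $O_c(t+\sqrt m)$ binary samples.
\end{lemma}

\begin{proof}
Choose a prime $q\in[m^{1/4},2m^{1/4}]$. Expanding positive and negative parts in base $q$ gives $O_c(1)$ batches with entries in $\{0,\dots,q-1\}$. It suffices to evaluate up to $q^2$ vectors of such a batch with $2q^2$ binary samples.

Index these vectors by points of the plane $\mathbb F_q^2$. For $i$ in one of their supports, let $p(i)$ be the corresponding point and $c_i$ the entry. Call a line \emph{marked by $i$} if it passes through $p(i)$ and has slope in $\{0,\dots,c_i-1\}$. For each of the $q^2$ nonvertical lines $\lambda$, sample the sum $y_\lambda$ of the $x_i$ for which $i$ marks $\lambda$. For each point $p$, sample the sum $y_p$ of the $x_i$ for which $p(i)\ne p$ and $i$ marks the line through $p$ and $p(i)$. Two points lie on exactly one line, so
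\[
\sum_{\lambda\ni p}y_\lambda-y_p=\sum_{i:\,p(i)=p}c_ix_i.\qedhere
\]
\end{proof}

\subsection{Finding a dominant component in many sets at once}\label{th2}
For a vector $w$ and a nonempty set $Z$, let $i_Z$ be the first index that maximizes $|w_i|$ on $Z$, and put $Z^\circ=Z\setminus\{i_Z\}$.

\begin{lemma}\label{cells}
Partition the indices of $w$ at random into cells, so that any two share a cell with probability at most $1/Q$. Let $\gamma_i\in[-1,1]$, and let the signs $\xi_i$ be independent of the partition and of $\gamma$. For $\epsilon>0$, except with probability $4\|w\|^4/(Q\epsilon^4)$, every cell $Z$ satisfies
\[
\|w_{Z^\circ}\|\le\epsilon\qquad\text{and}\qquad\Big|\sum_{i\in Z^\circ}\xi_i\gamma_iw_i\Big|\le\epsilon.
\]
\end{lemma}

\begin{proof}
Since $w_i^4\le w_i^2w_{i_Z}^2$ on $Z$, we have $\|w_{Z^\circ}\|^4\le\sum_{i,j\in Z,\,i\ne j}w_i^2w_j^2$. Hence $\E\sum_Z\|w_{Z^\circ}\|^4\le\|w\|^4/Q$. The fourth moment of the signed sum, over the signs, is at most $3\|w_{Z^\circ}\|^4$. Apply Markov's inequality to both sums over $Z$.
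\end{proof}

Let $m\ge m_0$, $N=m^{21}$ and $z\in\R^N$. We are given $\rho\ge0$ and $t$ disjoint sets of indices, called \emph{buckets}. Let $D$ be a large absolute integer, chosen before $m_0$. An index $i$ is \emph{dominant} in its bucket $B$ if
\[
|z_i|>\rho\qquad\text{and}\qquad\|z_{B\setminus\{i\}}\|\le\min\{D^{-8}|z_i|,\,N\rho\}.
\]

As in \cite{IPW11}, we shrink each bucket through about $\log\log N$ levels, squaring the precision each time. We cannot afford a sample for each bucket and level. Instead, one sample serves one bucket at every level, with larger weights on higher levels, as in superposition coding \cite{Cov72}. A term can be cancelled accurately only after its bucket is finished, so the readings must be delayed.

Put $D_1=D$ and $D_{k+1}=D_k^2$, and let $r$ be least with $D_r\ge N$. Then $D_r<N^2$ and $2^r=O(\log m)$. Give each index $i$ a sign $\xi_i$ and independent uniform \emph{digits}
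\[
\gamma_{k,e}(i)\in\{1/D_k,2/D_k,\dots,1\},\qquad 1\le k\le r,\quad1\le e\le64,
\]
and put $\gamma_{k,0}(i)=1$. The \emph{$k$-cells} of a bucket are the classes of indices with the same digits at all levels below $k$. The only $1$-cell is the bucket. For $k\ge2$, two indices share a $k$-cell with probability at most $D_{k-1}^{-64}=D_k^{-32}$. With $w$ the normalized vector from step (2) below, define
\[
F_k(Z)=\Big(\sum_{i\in Z}\xi_i\gamma_{k,e}(i)w_i\Big)_{0\le e\le64}\in\R^{65}.
\]

\begin{algo}\label{alg1}\mbox{}
\begin{enumerate}
\item For each bucket $B$, sample $U=\sum_Bz_i$ and $V=\sum_Biz_i$. Output the integer nearest to $V/U$, if it is defined and lies in $B$. If $\rho=0$, stop.
\item For each bucket, sample $|\langle g,z_B\rangle|/N$ with $g$ as in (F3). Round it down to a number $\nu$ in $\{0\}\cup\{2^j\rho:j\in\mathbb Z\}$. If $\rho/N\le\nu\le N^4\rho$, put $w=z_B/\nu$ and $Z_1=B$. Otherwise put $w=0$ and \emph{abandon} the bucket.
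\item Divide all $t$ buckets, in a fixed order, into $\lceil t/2^r\rceil$ groups, and number the buckets of a group by $u=1,\dots,2^r$ (the last group may be shorter). The groups run in parallel, at integer times $\theta=1-2^{r-1},\dots,2^r-1$. Unless it has been abandoned, bucket $u$ \emph{enters level $k$} at time $u-2^{r-k}$, with a $k$-cell $Z_k^u$. At time $\theta$ the group samples
\[
Y_\theta=\sum D_k^6\,F_k(Z_k^u),
\]
summed over the pairs $(u,k)$ that enter at that time.
\item Level $k$ of bucket $u$ is \emph{read} just before level $k+1$ is due, or at once if $k=r$. Take the $Y_\theta$ in which it entered, subtract the corrections from step (5) for all terms of higher level, and divide by $D_k^6$. Call the result $\hat F$. The bucket \emph{passes} if $|\hat F_0|\ge\frac14+D_k^{-1}$. In that case put
\[
Z_{k+1}^u=\Big\{i\in Z_k^u:\ \big|\gamma_{k,e}(i)-\hat F_e/\hat F_0\big|<\tfrac1{2D_k}\text{ for all }e\Big\}.
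\]
Abandon the bucket if it does not pass or if this set is empty.
\item Bucket $u$ is \emph{closed} at the end of time $u-1$. If it has not been abandoned, sample $z_{i^*}$ for one $i^*\in Z_{r+1}^u$. If $|w_{i^*}|\ge\frac14$, \emph{accept} the bucket and output $i^*$; otherwise abandon it. For each level $k$ that it entered, its \emph{correction} is $D_k^6F_k(\{i^*\})$ if it is accepted. If it is abandoned, the correction is $D_k^6F_k(Z_k^u)$, which we now sample separately.
\end{enumerate}
\end{algo}

\begin{lemma}\label{locate}
For every input, Algorithm \ref{alg1} can be run with an expected number $O(t+\sqrt m\log^2m)$ of binary samples. It outputs at most $2t$ indices, and each dominant index is output with probability at least $3/4$.
\end{lemma}

\begin{proof}
\emph{The schedule is feasible.} The \emph{companions} of bucket $u$ at level $k$ are the buckets $u'=u-2^{r-k}+2^{r-k'}$, $k'\ne k$, of its group. They are due at level $k'$ at the same time. If $k'>k$, then $u'\le u-2^{r-k-1}$. So $u'$ is closed before time $u-2^{r-k-1}$, when level $k+1$ of $u$ is due. Level $r$ needs no corrections. Thus each correction is available when needed.

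\emph{Good events.} The implied constants in the following probability bounds do not depend on $D$. By (F3) and $\sqrt{D_k}\le N$, every bucket satisfies
\begin{equation}\label{wnorm}
\Pr\big(\|w\|>\sqrt{D_k}\big)=O(D_k^{-1/2}).
\end{equation}
The signs and digits are independent of $w$. Call a bucket \emph{$k$-clean} if all its $k$-cells satisfy $\|w_{Z^\circ}\|\le D_k^{-7}$ and $\|F_k(Z^\circ)\|_\infty\le D_k^{-7}$. If $k\ge2$ and $\|w\|\le\sqrt{D_k}$, Lemma \ref{cells} shows that this fails with probability at most $260D_k^{2+28-32}$. So for $k\ge2$ a bucket is $k$-clean except with probability $O(D_k^{-1/2})$.

Given $w$, the sum of $\|F_{k'}(Z)\|^2$ over the $k'$-cells has mean at most $65\|w\|^2$. By \eqref{wnorm} and Markov's inequality, except with probability $O(D_k^{-1/2})$,
\begin{equation}\label{bounded}
\|F_{k'}(Z)\|_\infty\le D_k\quad\text{for all $k'$-cells $Z$.}
\end{equation}

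Fix a bucket $u$. Let $E_k$ be the event that $u$ is $k$-clean, that each companion with $k'>k$ is $k'$-clean, and that each companion with $k'<k$ satisfies \eqref{bounded}. In $E_r$ we also require that the $(r+1)$-cells of $u$ are singletons, which fails with probability at most $N^2D_r^{-64}$. These events concern all cells, so they do not depend on which cells the algorithm selects. We have
\begin{equation}\label{Ek}
\Pr(E_k^c)=O(kD_k^{-1/2})\qquad(k\ge2).
\end{equation}

\emph{Accuracy of a reading.} Suppose that $u$ enters level $k$ with the cell $Z$, and that $E_k$ holds. Put $i=i_Z$. An abandoned companion of higher level is cancelled exactly. Consider an accepted one, with level $k'$, cell $Z'$ and output $i^*$. It is $k'$-clean and $|w_{i^*}|\ge\frac14$, so $i^*=i_{Z'}$. It therefore leaves a remainder of at most $D_{k'}^6D_{k'}^{-7}$ in each coordinate. Since $\sum_{k'<k}D_{k'}^6\le2D_k^3$,
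\[
\|\hat F-F_k(\{i\})\|_\infty\le D_k^{-7}+D_k^{-6}\Big(\sum_{k'>k}D_{k'}^{-1}+2D_k^4\Big)\le3D_k^{-2}.
\]
If the bucket passes, it follows that
\[
|\hat F_e/\hat F_0-\gamma_{k,e}(i)|\le24D_k^{-2}<\tfrac1{2D_k},\qquad|w_i|\ge\tfrac14+D_k^{-1}-3D_k^{-2}.
\]
So the next cell is the one containing $i$, and $i$ is again its first largest index. For $k'>k$ the lower bound on $|w_i|$ exceeds $\frac14+D_{k'}^{-1}+3D_{k'}^{-2}$. By induction we obtain:
\begin{itemize}
\item[($*$)] If $u$ passes level $k$ with the cell $Z$, and $E_k,\dots,E_r$ hold, then $u$ is accepted with output $i_Z$.
\end{itemize}

\emph{Number of samples.} By ($*$) and \eqref{Ek}, a bucket passes level $k\ge2$ and is eventually abandoned with probability $O(kD_k^{-1/2})$. These bounds are summable, so step (5) takes $O(1)$ weighted samples per bucket in expectation. The other steps take $O(t+2^r)$.

Different groups have disjoint supports, and there are fewer than $2^{r+1}$ time steps. So the weighted samples fall into $O(r2^r)=O(\log^2m)$ batches. In steps (3) and (5), multiply the weights by the largest $\nu$ admitted in step (2). Then all weights are integers of modulus at most $N^{17}$. Lemma \ref{batch} gives the stated bound.

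\emph{Dominant indices.} Let $i$ be dominant in $B$. If $|z_i|>N^3\rho$, then $|V-iU|\le N^{5/2}\rho$ and $|U|\ge|z_i|-N^{3/2}\rho$, so step (1) outputs $i$.

Otherwise $0<\rho<|z_i|\le N^3\rho$. By Chebyshev's inequality and (F3), we have $\frac13\le\|z_B\|/\nu\le\sqrt D$ with probability at least $\frac89-O(D^{-1/2})$. Then $B$ is kept in step (2), $|w_i|\ge0.3$ and $\|w_{B\setminus\{i\}}\|\le D^{-15/2}$. Given this, $B$ is $1$-clean except with probability $65/D$. The remaining conditions in $E_1,\dots,E_r$ fail with total probability $O(D^{-1/2})$. When all of them hold, $B$ passes level $1$, and ($*$) shows that $i$ is output. For large $D$ the probability is at least $3/4$.
\end{proof}

\subsection{Iterative step for isolating the large components}\label{th3}
We repeat Algorithm \ref{alg1} with geometrically decreasing numbers of buckets, following the outer loop of \cite{GLPS12}. The scale $\rho$ is found by subsampling, as in \cite{NS19}.

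\begin{lemma}\label{iterate}
Let $m\ge m_0$ and $z\in\R^N$. With an expected number $O(m)$ of binary samples one can find a set $J'$ of size $O(m)$ such that $\|z_{J'^c}\|^2\le32\beta_m(z)^2$ with probability at least $0.92$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_m(z)$ and $b=500m$. Put each index in a set $A$ independently with probability $1/(100m)$. Take seven samples $\langle\xi,z_A\rangle$ with independent signs, and let $\rho$ be their largest modulus. Each of the following fails with probability at most $0.01$:
\begin{enumerate}
\item[(i)] $A$ misses the $m$ largest components;
\item[(ii)] $A$ meets the $b$ largest components;
\item[(iii)] $\rho\ge\|z_A\|_\infty$;
\item[(iv)] in all seven samples, the square of the contribution from outside the $m$ largest components is at most $7\beta^2/m$.
\end{enumerate}
For (iii), each sample has modulus at least $\|z_A\|_\infty$ with probability at least $\frac12$, by flipping one sign. For (iv), each square has mean $\beta^2/(100m)$.

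Assume all four. Put $H_0=\{i:|z_i|>\rho\}$ and $\sigma=\|z_{H_0^c}\|$. Then
\[
|H_0|\le b,\qquad\sigma^2\le\beta^2+m\rho^2\le8\beta^2,\qquad\sigma\le\sqrt N\rho.
\]

Perform rounds $j=0,\dots,\lfloor\log b\rfloor$. In round $j$, do the following $j+7$ times independently. Assign the indices not output in earlier rounds independently and uniformly to $t_j=\lceil15D^{16}(3/4)^jb\rceil$ buckets, and run Algorithm \ref{alg1}. Let $J'$ be the set of all outputs. Both $|J'|$ and the expected number of samples are
\[
O\Big(\sum_j(j+7)(t_j+\sqrt m\log^2m)\Big)=O(m).
\]

For the analysis, let $H_{j+1}$ consist of the $i\in H_j$ that satisfy $z_i^2\ge(4/3)^j\sigma^2/b$ and are not output in round $j$. Suppose that $|H_l|\le2^{-l}b$ for all $l\le j$. Then the components outside $H_j$ that have not been output have squared norm at most
\begin{equation}\label{retired}
\sigma^2+\sum_{l<j}|H_l|(4/3)^l\sigma^2/b\le4\sigma^2.
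\end{equation}
Let $i\in H_j$ satisfy $z_i^2\ge(4/3)^j\sigma^2/b$. It shares its bucket with another member of $H_j$ with probability at most $1/15$. By Markov's inequality, the components counted in \eqref{retired} contribute squared norm more than $D^{-16}z_i^2$ to this bucket with probability at most $4/15$. Also $2\sigma\le N\rho$. So $i$ is dominant with probability at least $2/3$, and each repetition outputs it with probability at least $1/2$.

By Markov's inequality, $|H_{j+1}|>|H_j|/2$ has conditional probability at most $2^{-j-6}$. Except with total probability $0.04+2^{-5}<0.08$, the last set $H_{j+1}$ is therefore empty. Then \eqref{retired} gives $\|z_{J'^c}\|^2\le4\sigma^2\le32\beta^2$.
\end{proof}

We return to $x\in\R^n$, and let $m\ge\max\{s,m_0\}$. As in \cite{CCF04}, assign the indices independently and uniformly to cells $\Lambda_1,\dots,\Lambda_N$, choose signs, and put
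\[
z_j=\sum_{i\in\Lambda_j}\xi_ix_i.
\]
A binary sample of $z$ costs two binary samples of $x$. Given a head $S$, call a cell \emph{foreign} if it misses $S$.

\begin{lemma}\label{isolate}
With an expected number $O(m)$ of binary samples one can find a set $J$ of at most $s$ cells, the values $z_j$ for $j\in J$, and a number $\hat\beta\ge0$, with the following property. Let $S$ be a head of $x$, and put $\beta=\beta_s(x)$ and $\delta=m^{-5}$. With probability at least $0.9$:
\begin{enumerate}
\item[(a)] No cell contains two indices of $S$. Each nonempty cell has an index $i_j$, lying in $S$ unless the cell is foreign, with
\[
\|x_{\Lambda_j\setminus\{i_j\}}\|\le\delta\beta,\qquad\big||z_j|-|x_{i_j}|\big|\le\delta\beta.
\]
\item[(b)] The sum of $z_j^2$ over the foreign cells is at most $2\beta^2$, and $\|z_{J^c}\|^2\le66\beta^2$.
\item[(c)] $\beta\le\hat\beta\le33\beta$.
\end{enumerate}
\end{lemma}

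\begin{proof}
Apply Lemma \ref{iterate} to $z$ and sample $z_j$ for all $j\in J'$. Let $J$ consist of the $s$ largest in modulus, or of all of $J'$ if there are fewer. Let $\hat\beta^2$ be eight times the estimate (F1) of $\|z_{J^c}\|^2$.

Two indices of $S$ share a cell with probability at most $s^2/N$. Lemma \ref{cells}, applied to $x_{S^c}$ with $\epsilon=\delta\beta$, gives (a) for the foreign cells except with probability $4/m$. In the other cells, the part of $x_{S^c}$ has expected total squared norm at most $s\beta^2/N$, and the same bound holds for the squares of its signed sums. So (a) holds except with probability $O(1/m)$. If $\beta=0$, these estimates on $x_{S^c}$ are trivial.

The sum over all cells of the squared signed sums of $x_{S^c}$ has mean $\beta^2$ and variance at most $2\beta^4/N$. On the events just used, the cells meeting $S$ contribute at most $s\delta^2\beta^2$ to it. Let $\phi^2$ be the sum of $z_j^2$ over the foreign cells. We conclude that $\beta^2/2\le\phi^2\le2\beta^2$ except with probability $O(1/m)$.

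Clearly $\beta_s(z)\le\phi$. By (a), raising the moduli of the $z_j$ in the $s$ cells that meet $S$ by $2\delta\beta$ makes these cells a head. Since $\beta_s$ is $1$-Lipschitz, $\beta_s(z)\ge\phi-2\sqrt s\,\delta\beta\ge\beta/2$. When Lemma \ref{iterate} succeeds, it follows that
\[
\beta^2/4\le\|z_{J^c}\|^2\le\|z_{J'^c}\|^2+\beta_s(z)^2\le33\beta_s(z)^2\le66\beta^2.
\]
This proves (b), and (F1) gives (c). The total failure probability is $0.08+O(1/m)$.
\end{proof}

\subsection{Determination of the positions using the prior}\label{th4}
It remains to find the index $i_j$ inside each large cell. Put
\[
\G_m=\{T:\kappa(T)\le m-s\}.
\]
This family is closed under taking subsets. A member with at most $d$ elements has $\pi_T\ge(d+1)^{s-m}$. As $\sum_T\pi_T=2^s$,
\begin{equation}\label{faces}
\#\{T\in\G_m:|T|\le d\}\le(d+1)^m\qquad(d\ge1).
\end{equation}

We use random samples and (F2), as in coin weighing \cite{CK08,BM15}. The difficulty is that some large cells may be foreign, and the prior says nothing about their indices. We therefore let the samples depend on an index only through a short random label. This limits the number of possibilities that a foreign cell can add.

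\begin{lemma}\label{name}
Let $m\ge\max\{s,m_0\}$. We are given disjoint sets $\Lambda_1,\dots,\Lambda_v$ with $v\le m$, a number $\alpha>0$ and an integer $t\ge0$. Suppose that there are $i_j\in\Lambda_j$ with
\[
|x_{i_j}|\ge\alpha,\qquad\|x_{\Lambda_j\setminus\{i_j\}}\|\le\alpha/m^3,
\]
and that deleting at most $t$ elements from $\{i_1,\dots,i_v\}$ leaves a member of $\G_m$. Then $O(m)$ binary samples give a set $T$, $|T|\le v$, which contains all but at most $2t$ of the $i_j$ with probability $1-O(1/m)$.
\end{lemma}

\begin{proof}
If $t\ge v$, take $T=\emptyset$. Otherwise $t+1\le m$, and
\[
M:=\big\lceil(t+2)^{2m/(t+1)}\big\rceil\le(t+2)^{3m/(t+1)}.
\]
Give each index a new sign $\xi_i$ and an independent uniform label $g(i)\in\{1,\dots,M\}$. Choose further signs $\varepsilon_e(j,u)$ for $e\le12m$, $j\le v$ and $u\le M$. Sample
\[
a_j=\sum_{i\in\Lambda_j}\xi_ix_i,\qquad y_e=\sum_j\sum_{i\in\Lambda_j}\varepsilon_e(j,g(i))\,\xi_ix_i.
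\]

A \emph{candidate} is a pair $(T,u)$ of the following kind. The set $T\in\G_m$ consists of one index from each of at least $v-t$ of the sets $\Lambda_j$. The vector $u\in\{1,\dots,M\}^v$ has $u_j=g(i)$ whenever $i\in T\cap\Lambda_j$. The candidate \emph{fits} if
\[
\Big|y_e-\sum_j\varepsilon_e(j,u_j)a_j\Big|\le\alpha/4\quad\text{for all }e.
\]
We output the set of any fitting candidate, or $\emptyset$ if there is none.

The true labels $u^*_j=g(i_j)$ belong to a candidate. For them, each difference above has second moment at most $4v\alpha^2/m^6$. Also $a_j-\xi_{i_j}x_{i_j}$ has second moment at most $\alpha^2/m^6$. So, except with probability $O(m^{-4})$, this candidate fits and all $|a_j|\ge3\alpha/4$.

Fix $\xi$ and $g$ with all $|a_j|\ge3\alpha/4$. Consider label vectors $u$ of candidates that differ from $u^*$ in exactly $d\ge1$ places. Such a vector is determined by these places, by the part of $T$ in these places, and by at most $\min\{d,t\}$ further labels. Since $\log(d+1)/d$ is decreasing, $M^{\min\{d,t\}}\le(d+1)^{3m}$. By \eqref{faces}, the number of such vectors is at most
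\[
2^v(d+1)^m(d+1)^{3m}\le(d+1)^{5m}.
\]
If both $u$ and $u^*$ fit, then $|\sum_j(\varepsilon_e(j,u_j)-\varepsilon_e(j,u^*_j))a_j|\le\alpha/2$ for all $12m$ values of $e$. Condition on the signs $\varepsilon_e(j,u_j^*)$ and apply (F2). The probability is at most $(d+1)^{-6m}$. Summing over $u$ and $d$, every fitting candidate has $u=u^*$, except with a further probability $O(2^{-m})$.

Call $i\in\Lambda_j$ \emph{false} if $i\ne i_j$ and $g(i)=g(i_j)$. A member of $\G_m$ consisting of $t+1$ false indices from distinct sets exists with probability at most $(t+2)^mM^{-(t+1)}\le2^{-m}$. Otherwise the output has at most $t$ false indices, because $\G_m$ is closed under subsets. It then contains at least $v-2t$ of the $i_j$.
\end{proof}

\subsection{Algorithm for compressible signals}\label{th5}
Put $m_*=\max\{s,m_0\}$. Every call below uses new coins.

\begin{algo}\label{alg2}
For stages $l=0,1,2,\dots$, with $m=2^lm_*$:
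\begin{enumerate}
\item If $m\ge n$, sample all components, output a best $s$-term approximation and stop.
\item Run Lemma \ref{isolate} $2l+11$ times with parameter $m_*$. Let $\hat\beta$ be the median of the estimates.
\item Run Lemma \ref{isolate} with parameter $m$ to get the cells, the set $J$ and the values $z_j$, $j\in J$.
\item Let $\tau$ be the least of the numbers $|z_j|$, $j\in J$, for which
\[
\sum_{j\in J,\ |z_j|\le\tau}z_j^2>2\hat\beta^2.
\]
If there is none, put $T=\emptyset$ and go to (6).
\item Run Lemma \ref{name} twice with $\alpha=\tau/2$: on the cells of $J$ with $|z_j|>2\tau$, using $t=0$, and on those with $\tau\le|z_j|\le2\tau$, using $t=\lfloor2\hat\beta^2/\tau^2\rfloor$. Let $T$ be the union of the outputs.
\item Estimate $\|x_{T^c}\|^2$ by (F1). If the estimate is at most $200\hat\beta^2$, sample the components in $T$, output $\hat x=x_T$ and stop.
\end{enumerate}
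\end{algo}

\begin{theorem}\label{upper}
For all $n$, $s$ and $P$, Algorithm \ref{alg2} is stable and its output is $s$-sparse. For every $x\in\R^n$ and every head $S$ of $x$, its expected number of binary samples is at most $C(s+\kappa(S))$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The median in stage $l$ lies in $[\beta,33\beta]$, where $\beta=\beta_s(x)$, except with probability $(4\cdot0.1\cdot0.9)^{(2l+11)/2}=0.6^{2l+11}$. So all medians and all estimates in step (6) are accurate, except with total probability at most $0.01+16/m_0<1/3$. In that case a stop in step (6) gives $\|x-\hat x\|\le20\hat\beta\le660\beta$. Step (1) ensures termination. Hence the algorithm is stable.

We claim that a stage with $m\ge s+\kappa(S)$ stops with probability at least $0.8$. Here $S\in\G_m$, and we may assume $m<n$. Suppose that $\hat\beta\ge\beta$ and that (a) and (b) of Lemma \ref{isolate} hold in step (3). This has probability at least $0.89$.

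Suppose that $\tau$ exists. We check the hypotheses of Lemma \ref{name}. Since $s\tau^2>2\hat\beta^2$, we have $\tau>0$ and $\delta\beta\le m^{-9/2}\tau$. By (a), each cell in step (5) satisfies the two inequalities of that lemma. By (b), at most $2\hat\beta^2/\tau^2$ of these cells are foreign.

No foreign cell has $|z_j|>2\tau$. Indeed, since $S$ is a head, such a cell would force $|z_{j'}|>2\tau-2\delta\beta>\tau$ in every cell meeting $S$. All cells in the sum of step (4) would then be foreign, and by (b) that sum would be at most $2\beta^2$. This contradicts the choice of $\tau$.

The indices $i_j$ of the cells that are not foreign form a subset of $S$, which lies in $\G_m$. So Lemma \ref{name} applies in both calls. With probability $1-O(1/m)$, the first call misses no index and the second misses at most $2t$.

An index of $S\setminus T$ thus lies in a cell outside $J$, in a cell of $J$ with $|z_j|<\tau$, or in one of these $2t$ cells. By the minimality of $\tau$, the sum of $z_j^2$ over all such cells is at most
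\[
66\beta^2+2\hat\beta^2+2t\cdot4\tau^2\le84\hat\beta^2.
\]
The same bound holds if $\tau$ does not exist, since then $\|z_J\|^2\le2\hat\beta^2$. By (a),
\[
\|x_{T^c}\|^2\le\big(\sqrt{84}\,\hat\beta+\sqrt s\,\delta\beta\big)^2+\beta^2\le100\hat\beta^2.
\]
Step (6) now stops except with probability $8/m$. This proves the claim.

A stage takes $O(m)$ samples in expectation, whether or not its steps succeed. From the first stage with $m\ge s+\kappa(S)$ on, the cost doubles while the probability of continuing is multiplied by at most $0.2$. The expected total is therefore $O(m_*+s+\kappa(S))=O(s+\kappa(S))$.
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] The prior affects only the number of samples. The error bound holds even if $P$ is wrong.
\item[(ii)] In the proof, the cells of step (5) have $|x_{i_j}|>\beta/\sqrt{2s}$. So $\kappa(S)$ may be replaced by $\kappa(\{i\in S:|x_i|>\beta/\sqrt{2s}\})$. The prior need only describe the components that stand out from the tail.
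\end{enumerate}
\end{remark}

\subsection{Optimality}\label{th6}
The lower bound combines a counting argument with the competitive optimality argument for Shannon codes \cite{CT91}.

\begin{theorem}\label{lower}
Suppose that an algorithm recovers each $s$-sparse vector exactly with probability at least $2/3$. Then, for every $P$,
\[
\sum_SP_S\ell_S\ge\tfrac1{20}\big(s+K(P)\big).
\]
\end{theorem}

\begin{proof}
Write $L=\sum_SP_S\ell_S$, and assume $L<\infty$.

Fix $S$, the coins, and a list of fewer than $s$ binary vectors. Some nonzero vector supported on $S$ is orthogonal to the whole list. On each line in this direction, at most one signal is recovered by a run that uses exactly this list. There are finitely many lists. So a standard Gaussian vector on $S$ is recovered from fewer than $s$ samples with probability zero. Hence $\ell_S\ge2s/3$, and $L\ge2s/3$.

For $1\le|T|\le s$, let $e(T)$ be the expected number of samples on $\chi_T$, and put $k(T)=\lfloor e(T)\rfloor+1$. Sets with $e(T)=\infty$ are ignored. By Markov's inequality, $\chi_T$ is recovered within $3k(T)$ samples with probability at least $1/3$. If $|T|=d$, each sample lies in $\{0,\dots,d\}$. So, for fixed coins, at most $(d+1)^{3k}$ sets of size $d$ are recovered within $3k$ samples. Averaging over the coins, at most $3(d+1)^{3k}$ sets have $|T|=d$ and $k(T)=k$. Therefore
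\begin{equation}\label{kraft}
\sum_T(|T|+1)^{-6k(T)}\le\sum_{d,k\ge1}3(d+1)^{-3k}<1.
\end{equation}

If $T\subset S$, then $S$ is a head of $\chi_T$, so $k(T)\le\ell_S+1$. Let $y\ge0$. If $\kappa(S)>6(\ell_S+1)+y$, then $S$ contains a nonempty $T$ with
\[
\pi_T<2^{-y}(|T|+1)^{-6k(T)}.
\]
A random $S$ contains $T$ with probability $\pi_T$. By \eqref{kraft}, it contains some such $T$ with probability at most $2^{-y}$. Integrating over $y$ gives $K(P)\le6L+8$. Since $s\le3L/2$ and $8\le12L$, the theorem follows.
\end{proof}

A stable algorithm satisfies the hypothesis of Theorem \ref{lower}, because $\beta_s(x)=0$ for sparse $x$. The two theorems give our main result.

\begin{corollary}\label{main}
There is an absolute constant $C$ such that, for all $1\le s\le n$ and every distribution $P$ on the $s$-element subsets of $\Omega$,
\[
\tfrac1{20}\big(s+K(P)\big)\le L(P)\le C\big(s+K(P)\big).
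\]
\end{corollary}

Without prior information the exhaustive search can be avoided.

\begin{corollary}\label{uniform}
Let $n\ge2$. There is a stable algorithm that uses, for every $x\in\R^n$, an expected number $O(s\log n/\log(s+1))$ of binary samples and a number of real arithmetic operations, comparisons and random draws polynomial in $n$. This order of samples is necessary, even on average for the uniform $P$.
\end{corollary}

\begin{proof}
For the uniform $P$, the choice $T=S$ gives $K(P)\ge s\log(n/s)/\log(s+1)$. So $s+K(P)\ge s\log n/\log(s+1)$, and Theorem \ref{lower} applies.

For the upper bound, write the numbers $i-1$, $i\in\Omega$, with $v=\lceil\log n/\log(s+1)\rceil$ digits in base $s+1$. Run Lemma \ref{isolate} once with $m=\max\{m_0,sv\}$. With new signs, sample $a_j=\sum_{\Lambda_j}\xi_ix_i$ for $j\in J$. For each digit $d(\cdot)$, also sample $y_j=\sum_{\Lambda_j}\xi_id(i)x_i$. By Lemma \ref{batch} with parameter $s+1$, this costs $O(s)$ binary samples per digit.

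Suppose that (a) and (b) hold and that $|x_{i_j}|>\beta/\sqrt m$. Both $y_j-d(i_j)a_j$ and $a_j-\xi_{i_j}x_{i_j}$ have standard deviation at most $s\delta\beta\le m^{-7/2}|x_{i_j}|$. So rounding $y_j/a_j$ gives $d(i_j)$ except with probability $O(m^{-7})$. There are at most $m$ such roundings. Let $T$ be the set of indices of $\Omega$ obtained in this way, and sample and output $x_T$. With probability at least $2/3$,
\[
\|x_{T^c}\|^2\le\big(\sqrt{66}+\sqrt s\,\delta\big)^2\beta^2+s\beta^2/m+\beta^2\le81\beta^2.
\]
All steps take time polynomial in $n$ and $N=m^{21}$.
\end{proof}

\begin{remark}
In \cite{AWZ08} stability is formulated in $\ell_1$. Let $2s\le n$, and let $S$ be a head of size $s$. Then $\beta_{2s}(x)\le\|x_{S^c}\|_1/\sqrt s$. Corollary \ref{uniform} with $2s$ in place of $s$ thus gives, with probability at least $2/3$ and with the same order of samples,
\[
\|x-x_T\|_1\le\sqrt s\,\|x_{T^c}\|_2+\|x_{S^c}\|_1\le10\,\|x_{S^c}\|_1.
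\]
\end{remark}

\section{Examples}\label{ES}
We write $\asymp$ for equality up to absolute constant factors, and $H(P)$ for the entropy. Since $\pi_T\ge P_S$ for $T\subset S$, with equality for $T=S$,
\begin{equation}\label{entropy}
\frac{H(P)}{\log(s+1)}\le K(P)\le H(P).
\end{equation}

\begin{example}
For $s=1$ we have $L(P)\asymp1+H(P)$. So the Huffman cost of \cite{AWZ08} keeps its order when an arbitrary tail is added to the signal.
\end{example}

\begin{example}
Let $\Omega$ be the nodes of a binary tree, and let $P$ be any distribution on the connected $s$-element sets that contain the root. This is a common model for wavelet coefficients. There are at most $4^s$ such sets, so $L(P)\asymp s$ for every $n$.
\end{example}

\begin{example}
Divide $\Omega$ into $M\ge2$ blocks of equal size, and let $S$ be the union of $b$ blocks chosen uniformly. A set $T$ that meets $d\le b$ blocks has $\pi_T=\binom bd/\binom Md\ge M^{-d}$. The maximum in \eqref{K} is attained with at most one index in each block. As $d/\log(d+1)$ is increasing, and by the choice $d=b$,
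\[
\frac{b\log(M/b)}{\log(b+1)}\le K(P)\le\frac{b\log M}{\log(b+1)},\qquad\text{so}\qquad L(P)\asymp s+\frac{b\log M}{\log(b+1)}.
\]
A single block attains the upper bound in \eqref{entropy}. Blocks of size one, with $n\ge s^2$, attain the lower bound up to a constant factor. Thus $s$ and the entropy do not determine the order of the cost.
\end{example}

\section{Conclusion}
For every prior on the positions of the $s$ largest components, and for worst-case values, the average cost of randomized stable recovery from exact adaptive binary samples is of order $s+K(P)$. Exactly sparse signals already require this many samples. The algorithm spends $O(1)$ samples per unit of its budget on isolating the large components, and uses the prior only to find their positions. We have not treated noise added to the samples, approximation factors close to one, or fast reconstruction for a general prior.

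\end{document}
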